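\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Tensor Graphical Models under Mode-wise Elliptical Symmetry:\\ Adaptive Minimax Rates and Efficient Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse precision matrix estimation for a tensor whose whitened law is only assumed to be orthogonally invariant along each mode. This class contains the tensor elliptical distributions, the matrix $t$ distributions, and Gaussian tensors with arbitrarily large invariant low-rank artifacts. For a mode of length $p$ with $m$ fibres, we prove that the minimax rate from $n$ tensors is the Gaussian rate for $n\min(p,m)$ independent vectors. No moments are needed, and $n=1$ is allowed. When $m\ge p$ and the whitened spectrum has dispersion at most $\delta$, the effective sample size rises to $np/\delta^2$. One estimator, computed by linear programming, attains all these rates without knowing the law. It uses a leave-out subspace sign that satisfies an exactly unbiased linear equation. Under the tensor elliptical model it attains the full Gaussian rate, without the approximation error of the spatial sign. We also construct confidence intervals for edges that attain the exact minimax constant in high dimension from as few as two tensors.
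\end{abstract}

\section{Introduction}

Multi-way arrays are common in neuroimaging, genomics and economics, and one often wants a dependence graph for each of their modes. Under the tensor normal model this problem is well understood. Lyu et al.\ \cite{lyu} and Min et al.\ \cite{min} estimate sparse precision matrices, while Franks et al.\ \cite{franks} and He and Cheng \cite{he} treat unstructured factors. In these results every fibre of every tensor counts as an observation, so very few tensors suffice.

How much of this survives heavy tails? Liu, Lu, Zhou, Feng and Wang \cite{liu} raised the question for the tensor elliptical distribution and proposed a graphical lasso based on spatial signs; see also \cite[Section 3.8]{feng}. Two difficulties remain. First, the spatial-sign covariance only approximates the shape matrix. Their error bounds therefore contain a term that does not decrease with the sample size. Second, a tensor elliptical observation is a Gaussian tensor multiplied by a single random number, so all its entries become large together. This excludes the classical matrix $t$ distribution \cite{dickey}, covariances that vary randomly between subjects, and artifacts confined to a few directions.

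In this paper we require only that the whitened tensor be orthogonally invariant along each mode. For matrices this is the spherical class of Dawid \cite{dawid}. Virta and Matsuda \cite{virta} recently developed inference for it in fixed dimension under four moments. A different extension, with row and column multipliers, is treated algorithmically in \cite{andrew}. To our knowledge, no high-dimensional rate for graph estimation was known for the invariant class.

We replace the direction of a vector by the span of several fibres. The law of such a span is the matrix angular central Gaussian distribution \cite{chikuse}. Its unpenalized maximum likelihood estimator, which extends that of Tyler \cite{tyler}, was studied in fixed dimension in \cite{amr,cm}. Our contributions are the following.
\begin{itemize}
\item[(i)] We introduce a subspace sign whose normalization leaves out two coordinates. Its mean satisfies an exact linear equation in the corresponding columns of the precision matrix. The resulting estimator has an error governed by the realized singular values of the whitened data (Theorem \ref{t1}).
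\item[(ii)] We determine the minimax rates over the whole class, over the tensor elliptical class, and over a continuous scale of classes indexed by spectral dispersion. The same estimator attains all of them (Theorem \ref{t2}).
\item[(iii)] We give an asymptotically normal estimator of each partial correlation. Its asymptotic variance does not depend on the law and is the smallest that can be guaranteed over the class (Theorem \ref{t3}).
\end{itemize}

Section 2 contains the model, the algorithm and the theorems. Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

\textbf{Notations:} The Euclidean norm of a vector is $|x|$. For a matrix, $\|\cdot\|_\infty$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{L_1}$ are the entrywise maximum, spectral, Frobenius and maximum column sum norms, and $\langle A,A'\rangle=\tr(A^\top A')$. For a random variable, $\|V\|_{(q)}=(\E|V|^q)^{1/q}$. Projectors are orthogonal, and $P^\perp=I-P$. A standard Gaussian matrix has independent $N(0,1)$ entries. The positive constants $c,C,c_0,C_0,p_0,\ldots$ depend only on the bound $\kappa$ below and on the order $K$. We assume throughout that the mode being estimated has length at least $p_0$.

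\section{Mode-wise Elliptical Graphical Model}

\subsection{Model settings}

We observe
\begin{equation}\label{model}
\T_i=\mu+\Z_i\times_1\Sigma_1^{1/2}\times_2\cdots\times_K\Sigma_K^{1/2}\in\R^{p_1\times\cdots\times p_K},\qquad i=1,\ldots,n,
\end{equation}
where the $\Sigma_l$ are positive definite. The cores $\Z_i$ are i.i.d.\ from an unknown law $F$. We assume only that $F$ has a Lebesgue density and that
\[
\Z_i\times_1O_1\times_2\cdots\times_KO_K\overset d=\Z_i\quad\text{for all orthogonal }O_1,\ldots,O_K .
\]
The model of \cite{liu} is the special case in which $\operatorname{vec}(\Z_i)$ is spherically symmetric. Scalars can be absorbed into $F$, so we normalize $\Omega_l=\Sigma_l^{-1}$ by $\tr\Omega_l=p_l$.

The modes are treated separately. Fix $k$, drop it from the notation, and put
\[
\Omega=\Omega_k,\quad \Sigma=\Sigma_k,\quad p=p_k,\quad m=\prod_{l\ne k}p_l,\quad h=\min(p,m),\quad r=\min(\lfloor p/2\rfloor,m).
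\]
The mode-$k$ unfolding of $\T_i-\mu$ is the $p\times m$ matrix $X_i=\Sigma^{1/2}Z_i\Psi^{1/2}$. Here $Z_i$ is the unfolding of $\Z_i$, and $\Psi$ is the Kronecker product of the other $\Sigma_l$. The columns of $X_i$ are the fibres.

The support of $\Omega$ has a meaning that requires no moments. By invariance under reflections, the conditional law of row $a$ of $X_i$ given the other rows is symmetric about $-\sum_{b\neq a}(\Omega_{ab}/\Omega_{aa})[X_i]_{b\cdot}$. Thus $\Omega_{ab}=0$ exactly when slice $b$ does not enter this centre.

We take $\mu$ to be known. Otherwise one uses the differences $\T_{2i}-\T_{2i-1}$. They follow \eqref{model} with centre zero, and they are tensor elliptical if the $\T_i$ are.

\subsection{Algorithm}

For a two-element set $J\subset\{1,\ldots,p\}$, let $D_J$ be the diagonal matrix with zeros in positions $J$ and ones elsewhere. The \emph{leave-out subspace sign} of $Y\in\R^{p\times r}$ is
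\[
U_J(Y)=Y(Y^\top D_JY)^{-1}Y^\top .
\]
It depends on $Y$ only through its column span. With $r=1$ and $D_J$ replaced by $I$, it would be the outer product of the usual spatial sign.

The algorithm takes a penalty $\lambda$ and a number of sketches $B\ge1$.
\begin{enumerate}
\item Draw independent standard Gaussian matrices $G_{ib}\in\R^{m\times r}$. For $J=J_j=\{1,j\}$, $2\le j\le p$, compute
\[
\hat S_J=\frac{p}{rnB}\sum_{i=1}^n\sum_{b=1}^BU_J(X_iG_{ib}).
\]
\item For each such $J$ and each $a\in J$, solve the linear program
\begin{equation}\label{lp}
\hat\theta_{J,a}\in\operatorname*{arg\,min}_{\theta\in\R^p}\ \|\theta\|_1+\lambda\|\hat S_J\theta-e_a\|_\infty .
\end{equation}
\item Put $J_1=J_2$, and let $V$ have columns $\hat\theta_{J_j,j}/[\hat\theta_{J_j,1}]_1$, $1\le j\le p$.
\item Replace both $V_{ab}$ and $V_{ba}$ by whichever is smaller in absolute value. Rescale to trace $p$ and call the result $\hat\Omega$.
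\end{enumerate}
Whenever a formula is undefined, the estimator may be set arbitrarily.

Lemma \ref{stein} shows that $(\E\hat S_J)\Omega e_a=t_Je_a$ exactly for both $a\in J$, with a common scalar $t_J$. Step 3 cancels this scalar. Steps 2 and 4 are modelled on CLIME \cite{cai}. The residual in \eqref{lp} is penalized rather than constrained, in the spirit of the pivotal programs of \cite{gt}, so that $\lambda$ need not reflect the noise level. The other modes are never estimated.

For inference on $\varrho=\varrho(\Omega)=-\Omega_{ab}/(\Omega_{aa}\Omega_{bb})^{1/2}$, $a\ne b$, we add a one-step correction, as is done for vector data in \cite{jvdg}. Put
\begin{equation}\label{nu}
\nu=\frac{h\{3p(p-h)+h^2-1\}}{3(p-1)(p+2)},\qquad w_1=\cdots=w_{h-1}=1,\qquad w_h=\frac{p-h+1}2 .
\end{equation}
Then $h/4\le\nu\le h$, $\sum_tw_t\le p$ and $\sum_ttw_t=hp/2$. Let $X_{it}$ consist of the first $t$ columns of $X_i$. Split the sample into two parts whose sizes differ by at most one. For each part $\mathcal I$, compute $\hat\Omega$ from the other part and form
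\begin{equation}\label{onestep}
\tilde\Omega_{\mathcal I}=\hat\Omega-\frac2{\nu|\mathcal I|}\sum_{i\in\mathcal I}\Big\{\sum_{t=1}^hw_t\hat\Omega X_{it}(X_{it}^\top\hat\Omega X_{it})^{-1}X_{it}^\top\hat\Omega-\frac h2\hat\Omega\Big\}.
\end{equation}
Finally, let $\hat\varrho=\sum_{\mathcal I}(|\mathcal I|/n)\varrho(\tilde\Omega_{\mathcal I})$.

\subsection{Theoretical Results}

\begin{assumption}\label{a1}
For a fixed $\kappa\ge2$, $\Omega$ belongs to the set $\cU(d,\kappa)$ of symmetric matrices with $\tr\Omega=p$, $\lambda_{\min}(\Omega)\ge1/\kappa$, $\|\Omega\|_{L_1}\le\kappa$, and at most $d$ nonzero entries in each column.
\end{assumption}

\begin{remark}
Bounded eigenvalues and $L_1$ norms are also assumed in \cite{liu}. Assumption \ref{a1} concerns only the mode being estimated, and no irrepresentability condition is needed.
\end{remark}

Let $\gamma_{i1},\ldots,\gamma_{ip}$ be the eigenvalues of the whitened Gram matrix $\Xi_i=Z_i\Psi Z_i^\top$. Define the \emph{dispersion} $\delta_i$ of observation $i$ by
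\begin{equation}\label{disp}
\delta_i^2=\inf_{s>0}\frac1p\Big\{\sum_{j=1}^p\ell_{ij}^2(s)+(\log p)\max_j\ell_{ij}^2(s)\Big\},\qquad \ell_{ij}(s)=\min\Big\{1,\Big|\frac{\gamma_{ij}}s-1\Big|\Big\}.
\end{equation}
It is scale free and always satisfies $\delta_i^2\le2$. An outlying eigenvalue contributes a bounded amount, however large it is.

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold, let $\lambda\ge C_0d$, and put
\[
\eps_n^2=\frac{\log p}{nh}\Big(\frac1n\sum_{i=1}^n\delta_i^2+\frac1B\Big)\ \le\ \frac{3\log p}{nh}.
\]
For every $n\ge1$, every $F$ and every $\Psi$, the following holds with probability at least $1-1/p$. If $\lambda\eps_n\le c_0$, then
\[
\|\hat\Omega-\Omega\|_\infty\le C\eps_n,\qquad
\|\hat\Omega-\Omega\|_2\le\|\hat\Omega-\Omega\|_{L_1}\le C\lambda\eps_n,\qquad
\frac{\|\hat\Omega-\Omega\|_F}{\sqrt p}\le C\sqrt\lambda\,\eps_n .
\]
If in addition all nonzero entries of $\Omega$ are at least $\theta_{\min}>2C\eps_n$ in absolute value, then thresholding $\hat\Omega$ at $\theta_{\min}/2$ recovers the signed graph.
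\end{theorem}

The next theorem shows that this bound is optimal. We consider three classes of pairs $(F,\Psi)$, each with an effective sample size $N$.
\begin{center}
\begin{tabular}{lll}
\toprule
Class & Definition & $N$\\
\midrule
$\mathcal A$ & all pairs allowed in \eqref{model} & $n\min(p,m)$\\
$\mathcal D(\delta)$ & $\E\delta_1^2\le\delta^2$, where $m\ge p$ and $0<\delta\le1$ & $np/\delta^2$\\
$\mathcal E$ & tensor elliptical, all $\Sigma_l$ with spectrum in $[1/\kappa,\kappa]$ & $nm$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{t2}
Take any of these classes. Suppose that $p\to\infty$, $2\le d\le\sqrt p$ and $d^2\log p=o(N)$. The minimax rates over the class and over $\Omega\in\cU(d,\kappa)$, in the losses $\|\cdot\|_\infty$, $\|\cdot\|_{L_1}$ and $p^{-1/2}\|\cdot\|_F$, are respectively
\begin{equation}\label{rates}
\sqrt{\frac{\log p}N},\qquad d\sqrt{\frac{\log p}N},\qquad\sqrt{\frac{d\log p}N}.
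\end{equation}
More precisely:
\begin{itemize}
\item[(a)] With $\lambda=C_0d$ and any $B\ge N/(nh)$, the errors of $\hat\Omega$ are $O_p$ of these rates, uniformly.
\item[(b)] For every estimator and each loss, there is a member of the model under which the error exceeds $c$ times the rate with probability at least $1/2$. Likewise, every graph selector fails with probability at least $1/2$ for some member with $\theta_{\min}\ge c(\log p/N)^{1/2}$.
\end{itemize}
\end{theorem}

The penalty is the same in all classes, and $B$ is only a computational budget, so the estimator is adaptive. For instance, a single square matrix determines both of its graphs under every law in $\mathcal A$, provided their degrees are bounded and their edge weights exceed $C(\log p/p)^{1/2}$.

For the class $\mathcal E$, Theorem 1 of \cite{liu} bounds the relative Frobenius error by
\[
\sqrt{\frac{(p+s)\log p}{nm}}+\frac{\sqrt{p+s}}{p},
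\]
where $s=O(p)$ is the number of nonzero off-diagonal entries. The rate in \eqref{rates} is $\{d\log p/(nm)\}^{1/2}$. The second term has disappeared, and for bounded $d$ the first is reduced by a factor $\sqrt p$.

For a single edge we also obtain the constant.

\begin{theorem}\label{t3}
Let Assumption \ref{a1} hold with $n\ge2$, $p\to\infty$ and $d\log p=o(\sqrt{nh})$. Take $\lambda=C_0d$ and any $B\geq 1$.
\begin{itemize}
\item[(a)] Along every sequence of $\Omega$, $F$ and $\Psi$,
\[
\frac{\sqrt{n\nu}\,(\hat\varrho-\varrho)}{1-\varrho^2}\ \overset d\longrightarrow\ N(0,1).
\]
\item[(b)] There is a path $\Omega^{(\tau)}$ through $\Omega$, with $\|\Omega^{(\tau)}-\Omega\|_{L_1}\le C|\tau|/\sqrt{nh}$ and $\Omega^{(\tau)}\in\cU(3d,2\kappa)$ eventually for bounded $\tau$, such that
\[
\lim_{\tau_0\to\infty}\liminf_{p\to\infty}\ \inf_{\check\varrho}\ \sup_{|\tau|\le\tau_0}\ \sup_{\mathcal A}\ \E\,\ell\Big(\frac{\sqrt{n\nu}\{\check\varrho-\varrho(\Omega^{(\tau)})\}}{1-\varrho^2}\Big)\ge\E\,\ell\{N(0,1)\}.
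\]
Here the infimum is over all estimators, and $\ell\geq0$ is any bounded, continuous, even function that is nondecreasing on $[0,\infty)$.
\end{itemize}
\end{theorem}

Hence $\hat\varrho\pm z_{\alpha/2}(1-\hat\varrho^2)/\sqrt{n\nu}$ is an asymptotically valid interval, uniformly over the class. The sparsity condition is that of Gaussian inference \cite{ren} with sample size $nh$. In the worst case, one tensor is worth $\nu$ independent Gaussian fibres. For $m=1$, $\nu=p/(p+2)$ is Tyler's constant \cite{tyler}. If $m/p\to y\le1$, then $\nu/m\to1-y+y^2/3$. For square matrices, the worst law therefore costs a factor of three in variance.

\section{Examples}

We use $\delta_i^2\le2\min\{1,\|\Xi_i/s-I\|_2^2\}$, valid for every $s>0$. We also use the bound
\begin{equation}\label{wish}
\E\|G\Psi G^\top/\tr\Psi-I\|_2^2\le Cp/m\qquad(m\ge p)
\end{equation}
for a standard Gaussian $G\in\R^{p\times m}$ and $\Psi$ of bounded condition number. It follows from Bernstein's inequality and a net of the sphere \cite[Section 4.6]{versh}. In this section $\Psi$ has bounded condition number.

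\textbf{Tensor elliptical laws.} Here $\Xi_i$ is a scalar multiple of $G\Psi G^\top$. Thus $\E\delta_1^2\le Ch/m$, and the effective sample size is $nm$.

\textbf{Matrix $t$ laws.} With $\beta\in\mathbb N$ degrees of freedom, $Z_i=W^{-1/2}G$, where $W$ is an independent Wishart matrix with $p+\beta-1$ degrees of freedom. Applying \eqref{wish} to both factors gives $\E\delta_1^2\le C\min\{1,p/m+p/(p+\beta)\}$. For large $B$, Theorem \ref{t1} then yields the upper bounds \eqref{rates} with $N=n\min(m,p+\beta)$. This includes the matrix Cauchy law.

\textbf{Low-rank artifacts.} Add to a Gaussian core an independent, mode-wise invariant tensor whose mode-$k$ unfolding has rank at most $s$. Its magnitude is arbitrary, and every observation may be affected. The perturbation of $\Xi_i$ has rank at most $2s$, so by interlacing at most $4s$ eigenvalues leave the range of the unperturbed spectrum. Hence $\E\delta_1^2\le C\{h/m+(s+\log p)/p\}$. The upper bounds \eqref{rates} hold with $N=n\min\{m,p^2/(s+\log p)\}$.

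\begin{remark}
No continuous function of the spatial signs $X_i/\|X_i\|_F$ attains the rate for $\mathcal A$ when $h\to\infty$ and $d^2\log p=o(n)$. To see this, take the core $g_1\circ\cdots\circ g_K+\eta\,\mathcal G$, with all ingredients standard Gaussian. As $\eta\downarrow0$, the estimator converges to a randomized function of just $n$ vectors from $N(0,\Sigma)$. Fatou's lemma and the proof of Theorem \ref{t2}(b) then give the lower bounds \eqref{rates} with $N=n$.
\end{remark}

\section{Conclusion}

Orthogonal invariance along each mode is enough to learn the graphs of a tensor. In the worst case one tensor is worth about $\min(p,m)$ Gaussian fibres, and it is worth more when its whitened spectrum is concentrated. Leave-out subspace signs attain these rates adaptively and have no approximation error.

Our results are theoretical, and the constants in Theorems \ref{t1} and \ref{t2} have not been optimized. The constant in Theorem \ref{t3} is for a known centre and the worst law. It remains open whether the factor of two lost by differencing can be avoided, and whether the intervals can adapt to the dispersion.

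\section{Appendix}

Throughout, $q=\lceil4\log p\rceil$. The lemmas are proved in Section \ref{lem}.

\subsection{Proof of Theorem \ref{t1}}

Let $S_J=(p/r)\E U_J(Y)$, where $Y\in\R^{p\times r}$ has i.i.d.\ $N(0,\Sigma)$ columns. Put $\xi=\max_J\|\hat S_J-S_J\|_\infty$.

\emph{Step 1: the stochastic error.} We condition on the spectra of all the $\Xi_i$, which fixes $\eps_n$, and suppose that $\lambda\eps_n\le c_0$. By invariance, $\Xi_i=O_i\Lambda_iO_i^\top$ in law, with $\Lambda_i$ diagonal of rank $h\geq r$ and the $O_i$ independent and Haar on $SO(p)$. Given the data, the columns of $\Omega^{1/2}X_iG_{ib}$ are independent $N(0,\Xi_i)$ vectors. We may therefore replace these matrices, jointly in law, by $O_i\Lambda_i^{1/2}G'_{ib}$, with independent standard Gaussian $G'_{ib}\in\R^{p\times r}$.

Let $P_{ib}$ project onto the span of $O_i\Lambda_i^{1/2}G'_{ib}$, and let $P^0_{ib}$ project onto the span of $O_iG'_{ib}$. Each is uniform among projectors of rank $r$. The $P_{ib}^0$ are all independent, and for fixed $b$ the $P_{ib}$ are independent. With $\phi$ defined in \eqref{phi} and $\bar\phi$ its mean under a uniform projector, a given entry of $\hat S_J-S_J$ equals
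\begin{equation}\label{entry}
\frac p{rnB}\sum_{i,b}\{\phi(P_{ib})-\bar\phi\}.
\end{equation}

Suppose first that $m<\lfloor p/2\rfloor$, so that $r=h$. Then $\delta_i^2\ge1/2$, because more than half of the eigenvalues vanish. The condition $\lambda\eps_n\le c_0$ thus forces $nr\ge q$. Apply Lemma \ref{conc}(a) for each $b$ and use the triangle inequality over $b$. The $L^q$ norm of \eqref{entry} is at most $C\{q/(nr)\}^{1/2}\le C\eps_n$.

Otherwise $r=\lfloor p/2\rfloor$. Split \eqref{entry} as
\[
\frac p{rnB}\sum_{i,b}\{\phi(P^0_{ib})-\bar\phi\}+\frac1B\sum_b\frac p{rn}\sum_i\{\phi(P_{ib})-\phi(P_{ib}^0)\}.
\]
By Lemma \ref{conc}(a), the first part has $L^q$ norm at most $C\{q/(nBr)\}^{1/2}$. For the second, condition also on the $G'_{ib}$. Lemma \ref{couple}, applied to $\Lambda_i/s$ for every $s>0$, gives
\[
\|P_{ib}-P_{ib}^0\|_F^2+q\|P_{ib}-P_{ib}^0\|_2^2\le Cp\delta_i^2 .
\]
By Lemma \ref{conc}(b) and the triangle inequality over $b$, the second part has $L^q$ norm at most $Cn^{-1}(q\sum_i\delta_i^2/p)^{1/2}$. The total is again at most $C\eps_n$.

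Markov's inequality and a union bound over at most $p^3$ entries show that $\xi\le C\eps_n$ with conditional probability at least $1-1/p$. On this event $\lambda\xi$ is as small as we wish, by the choice of $c_0$.

\emph{Step 2: the linear programs.} Fix $J$ and $a\in J$. By Lemma \ref{stein}, $\theta^*=\Omega e_a/t_J$ satisfies $S_J\theta^*=e_a$ and $\|\theta^*\|_1\le C$. Write $\hat\theta=\hat\theta_{J,a}$, $\Delta=\hat\theta-\theta^*$ and $\eta=\|\hat S_J\hat\theta-e_a\|_\infty$. Optimality in \eqref{lp} gives
\begin{equation}\label{opt}
\|\hat\theta\|_1+\lambda\eta\le(1+\lambda\xi)\|\theta^*\|_1 .
\end{equation}
Hence $\|\hat\theta\|_1\le C$ and $\|S_J\Delta\|_\infty=\|S_J\hat\theta-e_a\|_\infty\le\eta+C\xi$. Lemma \ref{stein} also gives
\[
\Delta=\{\Omega/t_J+(r/p)D_J\}S_J\Delta+D_JR_J\Delta,\qquad \|R_J\Delta\|_\infty\le Cp^{-1/2}\|\Delta\|_\infty\le\tfrac12\|\Delta\|_\infty .
\]
The matrix in braces has bounded absolute row sums, so $\|\Delta\|_\infty\le C_1(\eta+\xi)$ for some $C_1\geq1$. If $\mathbb S$ is the support of $\theta^*$, then \eqref{opt} yields
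\[
\|\Delta_{\mathbb S^c}\|_1+\lambda\eta\le\|\Delta_{\mathbb S}\|_1+C\lambda\xi\le C_1d(\eta+\xi)+C\lambda\xi .
\]
With $C_0=2C_1$ we obtain $\eta\le C\xi$, and then $\|\Delta\|_\infty\le C\xi$ and $\|\Delta\|_1\le C\lambda\xi$.

\emph{Step 3: assembly.} The denominator $[\hat\theta_{J,1}]_1$ is within $C\xi$ of $\Omega_{11}/t_J\ge c$. Each column of $V-\Omega/\Omega_{11}$ therefore has maximum norm at most $C\xi$ and $\ell_1$ norm at most $C\lambda\xi$. Symmetrization preserves the first bound. It preserves the second up to a constant, since entries off the support do not grow and the support contributes at most $Cd\xi$. Finally, $|p^{-1}\tr V-1/\Omega_{11}|\le C\xi$, so rescaling preserves both bounds. The remaining claims follow from symmetry and $\|A\|_F^2\le p\|A\|_\infty\|A\|_{L_1}$. \qed

\subsection{Proof of Theorem \ref{t2}}

In each class $\E\eps_n^2\le C\log p/N$; for $\mathcal E$ this was shown in Section 3. Part (a) follows from Markov's inequality and Theorem \ref{t1}.

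For (b), take $\Psi=I$. We first find in each class a core for which the data can be generated, without knowing $\Omega$, from at most $CN$ independent $N(0,\Sigma)$ vectors. For $\mathcal E$, and for $\mathcal A$ with $m<p$, take the Gaussian core. In the other cases let $Z_i=W^{1/2}V$. Here $W$ is a standard Wishart matrix with $L\ge p$ degrees of freedom, and $V$ is an independent uniform $p\times m$ matrix with orthonormal rows. This law has a density and is invariant under $O(p)\times O(m)$. Moreover
\[
X_i\overset d=(\Sigma^{1/2}W\Sigma^{1/2})^{1/2}V,
\]
which can be generated from $L$ Gaussian vectors. For $\mathcal A$ take $L=p$. For $\mathcal D(\delta)$ take $L=\lceil Cp/\delta^2\rceil$, so that $\E\delta_1^2\le\delta^2$ by \eqref{wish}.

It remains to bound the Gaussian risk from below, which is a standard use of Fano's inequality. Let $s=\lfloor p/4\rfloor$ and $d'=d-1$. Form the union of $d'$ independent uniform injections from a set of $s$ vertices into a disjoint set of $2s$ vertices. This graph has degrees at most $d'$. Fix another graph with degrees at most $d'$, and reveal the $d's$ random edges in turn. Each lies in the fixed graph or repeats an earlier edge with conditional probability at most $2d'/s$. The probability that at least half do so is at most
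\[
2^{d's}(2d'/s)^{d's/2}\le\exp(-cdp\log p).
\]
A maximal family of outcomes at mutual Hamming distance at least $d's/2$ therefore has at least $\exp(cdp\log p)$ members.

For their adjacency matrices $A$, set $\Omega=I+\eps A$ with $\eps=c_1(\log p/N)^{1/2}$. These matrices lie in $\cU(d,\kappa)$, since $d\eps\to0$. They have distinct supports. In the three losses they are separated by $\eps$, $cd\eps$ and $c\sqrt d\,\eps$. The Kullback--Leibler divergence of each Gaussian sample from the one with $\Omega=I$ is at most $CN\eps^2dp=Cc_1^2dp\log p$. For small $c_1$, Fano's inequality shows that every test among them has maximal error at least $1/2$. This proves (b). \qed

\subsection{Proof of Theorem \ref{t3}}

For one observation, let $P_t=Q_tQ_t^\top$ project onto the span of $\Omega^{1/2}X_{it}$, where $Q_t$ has orthonormal columns. By invariance, $(P_t)_{t\le h}$ is distributed as the projectors onto the first $t$ columns of a Haar matrix in $SO(p)$, whatever $F$ and $\Psi$ are. For symmetric $H$ define
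\begin{align*}
M&=\sum_tw_tP_t-\frac h2I,\qquad \cL(H)=\sum_tw_t(HP_t+P_tH-P_tHP_t)-\frac h2H,\\
\cR(H)&=\sum_tw_tP_t^\perp HQ_t(I+Q_t^\top HQ_t)^{-1}Q_t^\top HP_t^\perp .
\end{align*}

Put $u_j=\Omega^{1/2}e_j/\Omega_{jj}^{1/2}$, so that $u_a^\top u_b=-\varrho$. By Assumption \ref{a1}, $|\varrho|\le1-c$. The derivative of $\varrho(\cdot)$ at $\Omega$ in the direction $\Omega^{1/2}E\Omega^{1/2}$, for symmetric $E$, is
\begin{equation}\label{der}
-u_a^\top Eu_b-\frac\varrho2(u_a^\top Eu_a+u_b^\top Eu_b)=\frac{1-\varrho^2}2\langle E,H_0\rangle .
\end{equation}
Here $H_0=v_-v_-^\top-v_+v_+^\top$, and $v_\pm$ are the orthonormal vectors proportional to $u_a\pm u_b$.

\emph{Part (a).} Fix a part $\mathcal I$ and condition on the other. Write $\hat\Omega=\alpha\Omega^{1/2}(I+H)\Omega^{1/2}$ with $\alpha=\tr(\Sigma\hat\Omega)/p$, so that $\tr H=0$. Let $\eps^2=\log p/(nh)$. On the event of Theorem \ref{t1}, every column of $\hat\Omega-\Omega$ has Euclidean norm at most $C\sqrt d\,\eps$. Hence $|\alpha-1|\le C\sqrt d\,\eps$, and
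\begin{equation}\label{Hb}
\|H\|_2\le Cd\eps=o(1),\qquad|Hu_a|^2+|Hu_b|^2+\|H\|_F^2/p\le Cd\eps^2=o\{(nh)^{-1/2}\}.
\end{equation}
Substitute $(I+H)Q_t=Q_t(I+Q_t^\top HQ_t)+P_t^\perp HQ_t$ into \eqref{onestep}. With bars denoting averages over $\mathcal I$, this gives the exact identity
\[
\tilde\Omega_{\mathcal I}=\alpha\,\Omega^{1/2}\Big[I-\frac2\nu\bar M-\Big\{\frac2\nu\bar\cL(H)-H\Big\}-\frac2\nu\bar\cR(H)\Big]\Omega^{1/2}.
\]
Evaluate the bracket between vectors from $\{u_a,u_b\}$, and use Lemma \ref{flag} and \eqref{Hb}. The term in braces has mean zero and variance at most $C\|H\|_2^2/(nh)$. The last term has expected absolute value $o\{(nh)^{-1/2}\}$. The term in $\bar M$ is $O_p\{(nh)^{-1/2}\}$. Since $\varrho(\cdot)$ is scale invariant, \eqref{der} and the delta method give, after combining the two parts,
\[
\frac{\sqrt{n\nu}\,(\hat\varrho-\varrho)}{1-\varrho^2}=-\frac1{\sqrt{n\nu}}\sum_{i=1}^n\langle M_i,H_0\rangle+o_p(1).
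\]
Lemma \ref{clt} finishes the proof of (a).

\emph{Part (b).} Let $s=\tau/\sqrt{n\nu}$, and let $\Omega^{(\tau)}$ be $\Omega^{1/2}(I+sH_0)\Omega^{1/2}$ rescaled to trace $p$. The matrix $\Omega^{1/2}H_0\Omega^{1/2}$ is a combination, with bounded coefficients, of outer products of $\Omega e_a$ and $\Omega e_b$. This gives the stated properties of the path.

We first reduce to the experiment that reveals only the Gram--Schmidt frames of the $X_{ih}$. The argument is of Hunt--Stein type. Take $\Psi=I$ and $Z_i=QRV$ with independent factors. Here $Q$ is uniform $p\times h$ with orthonormal columns, $V$ is uniform $h\times m$ with orthonormal rows, and $R$ is as in Lemma \ref{std}(c). This core has a density and is invariant under $O(p)\times O(m)$.

Write the QR decomposition $(\Omega^{(\tau)})^{-1/2}Q=Q'g$. The triangular factor $g$ stays in a compact set that does not depend on $\tau$ or $Q$. We can thus choose the law of $R$ so that $X_i=Q'gRV$ is within $1/(np)$ in total variation of $Q'RV$. The latter is generated from the frame $Q'$ without knowing $\tau$. As $\ell$ is bounded, it suffices to prove the bound for $n$ independent frames.

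By \eqref{llr}, the log-likelihood ratio of $\tau$ against $0$ for one frame is
\[
-s\langle M,H_0\rangle-\frac{s^2}2\big\{\langle\cL(H_0),H_0\rangle-2\langle M,H_0^2\rangle\big\}+O\Big(|s|^3\Big\{h+\sum_tw_t\tr(P_tH_0^2)\Big\}\Big);
\]
the first two terms are computed in \eqref{two}. Since $H_0$ has rank two, Lemma \ref{flag} shows that the first expression in braces has mean $\nu$ and variance $O(h)$. The second has mean $2h$. Summing over $i$ and using $nh\to\infty$, we obtain
\[
-\frac\tau{\sqrt{n\nu}}\sum_i\langle M_i,H_0\rangle-\frac{\tau^2}2+o_p(1).
\]
By Lemma \ref{clt}, the frame experiment is locally asymptotically normal with unit information. By \eqref{der}, $\sqrt{n\nu}\{\varrho(\Omega^{(\tau)})-\varrho\}/(1-\varrho^2)\to\tau$. The local asymptotic minimax theorem \cite[Theorem 3.11.5]{vw} bounds the limiting risk below by the minimax risk for estimating $\tau$ from one $N(\tau,1)$ observation, which is $\E\ell\{N(0,1)\}$. \qed

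\subsection{Preliminary lemmas}\label{lem}

The first lemma collects known results.

\begin{lemma}\label{std}
\begin{itemize}
\item[(a)] Give $SO(p)^L$ its Haar measure and the Hilbert--Schmidt metric. For locally Lipschitz $f$ and $s\ge2$, $\|f-\E f\|_{(s)}\le C(s/p)^{1/2}\big\||\nabla f|\big\|_{(s)}$.
\item[(b)] Let $G$ be standard Gaussian of size $j_1\times j_2$, with $j_2+p/4\le j_1\le p$. For $1\le s\le cp$, $\|\sigma_{\min}^{-2}(G)\|_{(s)}\le C/p$ and $\|\sigma_{\max}^2(G)\|_{(s)}\le Cp$.
\item[(c)] Consider the group of $h\times h$ upper triangular matrices with positive diagonal. For every compact subset and every $\eta>0$, there is a random element $R$ with a density such that $gR$ is within $\eta$ of $R$ in total variation for all $g$ in that subset.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) combines the logarithmic Sobolev inequality on $SO(p)$ \cite[Chapter 5]{meckes}, its tensorization, and the moment bound of \cite{as}. In (b), the first bound follows by integrating $\mathbb P(\sigma_{\min}^{-1}\ge x)\le\{e\sqrt{j_1}/(jx)\}^{j}$, where $j=j_1-j_2+1$ \cite[Appendix A]{hmt}; append a column if $j_2=1$. The second follows from \cite[Theorem 4.4.5]{versh}. Part (c) is Reiter's property, which holds because solvable groups are amenable \cite{paterson}.
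\end{proof}

The functions in the next two lemmas are smooth except where an inverted matrix is singular. Its least eigenvalue is locally Lipschitz and has negative moments up to order $cp$. A cutoff in this eigenvalue therefore justifies integration by parts, the Gaussian Poincar\'e inequality, and Lemma \ref{std}(a) with $s=q$.

\begin{lemma}\label{stein}
There are $t_J\in[c,C]$ and a matrix $R_J$ with $\|R_J\|_2\le C/p$ such that
\[
\{\Omega/t_J+(r/p)D_J\}S_J=I-D_JR_J .
\]
In particular, $S_J\Omega e_a=t_Je_a$ for $a\in J$.
\end{lemma}

\begin{proof}
Write $D=D_J$, $W=(Y^\top DY)^{-1}$, $U=YWY^\top$ and $T=\tr W$. Let $y_a^\top$ be row $a$ of $Y$. Gaussian integration by parts gives
\[
\E[\Omega U]_{ab}=\sum_{s=1}^r\E\frac{\partial[Wy_b]_s}{\partial Y_{as}}=\mathbf 1_{\{a=b\}}\E T-D_{aa}\,\E\big(T\,y_a^\top Wy_b+y_a^\top W^2y_b\big).
\]
This is the stated identity with
\[
t_J=(p/r)\E T,\qquad R_J=(\E T)^{-1}\E\{(T-\E T)U+YW^2Y^\top\}.
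\]
By the inverse Wishart mean, $\E T$ is within a factor $\kappa$ of $r/(p-r-3)$. Hence $t_J\in[c,C]$.

Since $\|\nabla T\|_F^2=4\tr W^3$, the Gaussian Poincar\'e inequality and Lemma \ref{std}(b) give $\var T\le Cr/p^3\le C/p^2$. For a unit vector $v$ we have $v^\top Uv\le\|W\|_2|Y^\top v|^2$, so $\|v^\top Uv\|_{(2)}\le Cr/p$. Similarly, $\E\,v^\top YW^2Y^\top v\le Cr/p^2$. Thus $|v^\top R_Jv|\le C/p$, and $R_J$ is symmetric.

For the last claim, take row $a\in J$ of the identity, where $D_J$ vanishes, and transpose.
\end{proof}

Fix $J$ and put $A=\Sigma^{1/2}D_J\Sigma^{1/2}$. For a projector $P=QQ^\top$ of rank $r$ and two fixed columns $x,y$ of $\Sigma^{1/2}$, define
\begin{equation}\label{phi}
\Phi(P)=Q(Q^\top AQ)^{-1}Q^\top,\qquad\phi(P)=x^\top\Phi(P)y .
\end{equation}
If $P$ projects onto the span of $\Omega^{1/2}Y$, then $\phi(P)$ is the corresponding entry of $U_J(Y)$.

\begin{lemma}\label{conc}
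\begin{itemize}
\item[(a)] If $P_1,\ldots,P_L$ are independent uniform projectors of rank $r$ and $Lr\ge q$, then $\|\sum_l\{\phi(P_l)-\bar\phi\}\|_{(q)}\le C\sqrt{qLr}/p$.
\item[(b)] Let $r=\lfloor p/2\rfloor$. For $i\le n$, let $(P_i,P_i^0)$ be obtained by conjugating a fixed pair of rank-$r$ projectors by $O_i$, where the $O_i$ are independent and Haar on $SO(p)$. Then
\[
\Big\|\sum_i\{\phi(P_i)-\phi(P_i^0)\}\Big\|_{(q)}\le\frac{C\sqrt q}p\Big\{\sum_i\big(\|P_i-P_i^0\|_F^2+q\|P_i-P_i^0\|_2^2\big)\Big\}^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(P)$ and $\zeta=1+\|\Phi\|_2$ for uniform $P$. The kernel of $A$ is a plane, and the other eigenvalues of $A$ lie in $[1/\kappa,\kappa]$. Hence
\[
\lambda_{\min}(Q^\top AQ)\ge\kappa^{-1}\min\{|P^\perp v|^2:v\in\ker A,\ |v|=1\}.
\]
To find the law of this minimum, we may fix $P$ and let the plane be spanned by a standard Gaussian $G\in\R^{p\times2}$. The minimum is then at least $\sigma_{\min}^2(G')/\sigma_{\max}^2(G)$, where $G'$ consists of $p-r$ rows of $G$. By Lemma \ref{std}(b),
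\begin{equation}\label{zeta}
\|\zeta\|_{(s)}\le C\qquad(1\le s\le cp).
\end{equation}
Under the variation $\dot Q=EQ$ we have $\dot\Phi=(I-\Phi A)E\Phi+\Phi E^\top(I-A\Phi)$. The gradient of $\phi$ with respect to rotations is therefore the skew-symmetric part of
\[
g(P)=(I-A\Phi)x(\Phi y)^\top+(I-A\Phi)y(\Phi x)^\top .
\]

(a) Since $\Phi=\Phi P$, we have $\|g(P_l)\|_F^2\le C\zeta_l^4\beta_l$, where $\beta_l=|P_lx|^2+|P_ly|^2$. Multiplying $|P_lx|^2/|x|^2$ by an independent $\chi_p^2$ variable gives a $\chi_r^2$ variable. Jensen's inequality thus yields
\[
\Big\|\sum_l\beta_l\Big\|_{(q)}\le C(Lr+q)/p,\qquad\|\beta_l\|_{(2q)}\le Cqr/p .
\]
As $q^2=o(p)$, \eqref{zeta} provides $C_2$ with $\|\zeta^4\|_{(2q^2)}\le C_2/2$. Now $\zeta^4\le C_2+C_2(\zeta^4/C_2)^q$, and $\|(\zeta^4/C_2)^q\|_{(2q)}\le2^{-q}$. Consequently
\[
\Big\|\sum_l\zeta_l^4\beta_l\Big\|_{(q)}\le C(Lr+q)/p+CL2^{-q}qr/p\le CLr/p .
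\]
Apply Lemma \ref{std}(a).

(b) Drop the index $i$, and let $\Phi_0,\zeta_0$ correspond to $P^0$. We have $\{I-\Phi(A-I)\}P=\Phi$ and $P^0\{I-(A-I)\Phi_0\}=\Phi_0$. Multiplying out gives
\[
\Phi-\Phi_0=\{I-\Phi(A-I)\}(P-P^0)\{I-(A-I)\Phi_0\}.
\]
Put $z_x=\{I-(A-I)\Phi_0\}x$, and define $z_y$ likewise. These vectors are functions of $P^0$ and have norm at most $C\zeta_0$. The identity gives
\[
\|g(P)-g(P^0)\|_F\le C(\zeta+\zeta_0)^2\big\{|(P-P^0)z_x|+|(P-P^0)z_y|\big\}.
\]
Write $P-P^0=O\Delta O^\top$ with $\Delta$ fixed. Given $P^0$, the vector $O^\top z_x$ is a sum of two vectors. They are uniform on spheres of radius at most $|z_x|$ in fixed subspaces of dimensions $r$ and $p-r$. Both dimensions are at least $p/3$, so concentration on the sphere and \eqref{zeta} give
\[
\big\||(P-P^0)z_x|\big\|_{(2q)}\le Cp^{-1/2}(\|\Delta\|_F+\sqrt q\,\|\Delta\|_2).
\]
The same holds for $z_y$. By H\"older's inequality and \eqref{zeta}, the right side also bounds the $L^q$ norm of $\|g(P)-g(P^0)\|_F$. Each summand in (b) has mean zero. Apply Lemma \ref{std}(a), using the triangle inequality in $L^{q/2}$ for the sum of the squared gradients.
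\end{proof}

\begin{lemma}\label{couple}
Let $\Lambda=\operatorname{diag}(\gamma_j)$ with $\gamma_j\ge0$, and put $\ell_j=\min(1,|\gamma_j-1|)$. Let $P^0$ and $P$ project onto the spans of $G$ and $\Lambda^{1/2}G$, and suppose that they have equal rank. Then $\|P-P^0\|_2\le\max_j\ell_j$ and $\|P-P^0\|_F^2\le18\sum_j\ell_j^2$.
\end{lemma}

\begin{proof}
For projectors of equal rank, $\|P-P^0\|_2=\|P^\perp P^0\|_2$ and $\|P-P^0\|_F^2=2\|P^\perp P^0\|_F^2$. Since $P^\perp\Lambda^{1/2}P^0=0$,
\[
P^\perp P^0=P^\perp(I-\Lambda^{1/2})P^0=P^\perp E_1P^0+P^\perp E_2P^0 .
\]
Here $E_1$ and $E_2$ retain the diagonal entries of $I-\Lambda^{1/2}$ with $\gamma_j\le2$ and $\gamma_j>2$, respectively. The entries of $E_1$ are at most $\ell_j$ in absolute value. This proves the first claim if $E_2=0$. Otherwise $\max_j\ell_j=1$ and that claim is trivial.

The matrix $P^\perp E_2P^0$ has spectral norm at most $2$, as it is the difference of two contractions. Its rank is at most $\#\{j:\gamma_j>2\}\le\sum_j\ell_j^2$. Hence $\|P^\perp P^0\|_F\le3(\sum_j\ell_j^2)^{1/2}$.
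\end{proof}

The likelihood in the next lemma is a classical Poisson kernel on a flag manifold \cite{furst}; see \cite{amr,fr} for related statistical uses. We derive it for completeness.

\begin{lemma}\label{flag}
For the Gram--Schmidt frame of $X_{ih}$, the log-likelihood ratio of $\Omega^{1/2}(I+H)\Omega^{1/2}$ against $\Omega$ is
\begin{equation}\label{llr}
\frac h2\log\det(I+H)-\sum_tw_t\log\det(I+P_tHP_t).
\end{equation}
Moreover, $\tr M=0$ and $\E M=0$. For traceless symmetric $H$ and unit vectors $u,v$,
\[
\E\langle M,H\rangle^2=\frac\nu2\|H\|_F^2,\qquad\E\cL(H)=\frac\nu2H,\qquad\var\{u^\top\cL(H)v\}\le Ch\|H\|_2^2 .
\]
If also $\|H\|_2\le1/2$, then $\E|u^\top\cR(H)v|\le Ch(|Hu|^2+|Hv|^2+\|H\|_F^2/p)$.
\end{lemma}

\begin{proof}
\emph{The likelihood.} The frame is that of $\Sigma^{1/2}$ times a uniform frame, so we may take $X_{ih}=QR$ to have i.i.d.\ $N(0,\Sigma)$ columns. The Jacobian of the QR decomposition is proportional to $\prod_tR_{tt}^{p-t}$. Write $Q^\top\Omega Q=U^\top U$ with $U$ upper triangular. The substitution $R\mapsto UR$ has Jacobian $\prod_tU_{tt}^{h-t+1}$. Integrating out $R$ shows that the density of $Q$ is proportional to
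\[
(\det\Omega)^{h/2}\prod_tU_{tt}^{-(p+h+1-2t)}=(\det\Omega)^{h/2}\prod_t\pi_t^{-w_t},
\]
where $\pi_t=\prod_{s\le t}U_{ss}^2$ is the $t$th leading principal minor of $Q^\top\Omega Q$. This gives \eqref{llr}.

\emph{The score.} We have $M=O\{\operatorname{diag}(a_t)-(h/2)I\}O^\top$ with $O$ Haar, where $a_t=(p+h+1-2t)/2$ for $t\le h$ and $a_t=0$ for $t>h$. Thus $\tr M=0$, $\E M=0$ and
\[
\|M\|_F^2=\frac{hp(p-h)}4+\frac{h(h^2-1)}{12}=\frac{\nu(p-1)(p+2)}4 .
\]
Conjugation acts irreducibly on the traceless symmetric matrices, a space of dimension $(p-1)(p+2)/2$. The covariance of $M$ is therefore $\nu/2$ times the identity of that space.

\emph{The mean of $\cL$.} The map $\E\cL$ is self-adjoint, preserves this space and commutes with conjugation. It is therefore also a multiple of the identity. Replace $H$ by $sH$ in \eqref{llr}. The first two derivatives at $s=0$ are
\begin{equation}\label{two}
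-\langle M,H\rangle\quad\text{and}\quad-\frac h2\tr H^2+\sum_tw_t\tr\{(P_tH)^2\}=-\langle\cL(H),H\rangle+2\langle M,H^2\rangle .
\end{equation}
The density is smooth and positive on a compact manifold, so the information identity applies. It gives $\E\langle\cL(H),H\rangle=\E\langle M,H\rangle^2$, and the multiple is $\nu/2$.

\emph{The variance of $\cL$.} Under an infinitesimal rotation $E$, $\dot P_t=EP_t-P_tE$. Each of $u^\top HP_tv$, $u^\top P_tHv$ and $u^\top P_tHP_tv$ thus has gradient of norm at most
\[
2\|H\|_2(|P_tu|+|P_tv|)+|P_tHu|+|P_tHv|.
\]
The mean square of this is at most $C\|H\|_2^2h/p$. By Lemma \ref{std}(a), each standard deviation is at most $C\|H\|_2\sqrt h/p$. Now use $\sum_tw_t\le p$.

\emph{The remainder.} We have $|u^\top\cR(H)v|\le\sum_tw_t(|P_tHP_t^\perp u|^2+|P_tHP_t^\perp v|^2)$ and $|P_tHP_t^\perp u|\le|P_tHu|+|HP_tu|$. Here $\E|P_tHu|^2=(t/p)|Hu|^2$. By symmetry, $\E(P_tuu^\top P_t)$ is a nonnegative combination of $uu^\top$ and $I-uu^\top$, and its trace is $t/p$. Hence $\E|HP_tu|^2\le(t/p)\{|Hu|^2+\|H\|_F^2/(p-1)\}$. Now use $\sum_ttw_t/p=h/2$.
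\end{proof}

\begin{lemma}\label{clt}
If $p\to\infty$ and $nh\to\infty$, then $(n\nu)^{-1/2}\sum_i\langle M_i,H_0\rangle\overset d\to N(0,1)$.
\end{lemma}

\begin{proof}
By invariance, $\langle M,H_0\rangle$ has the law of $2M_{12}=2\sum_ta_tx_ty_t$, where $x,y$ are two rows of a Haar matrix. Conditioning on $x$ gives $M_{12}\overset d=\sqrt\Upsilon\,\omega$. Here $\omega$ is a coordinate of an independent uniform unit vector in $\R^{p-1}$, and
\[
\Upsilon=\sum_ta_t^2x_t^2-\Big(\sum_ta_tx_t^2\Big)^2 .
\]
As $0\le a_t\le p$ and only $h$ of the $a_t$ are nonzero, $\E M_{12}^4\le Ch^2$. Lyapunov's theorem proves the claim if $n\to\infty$.

By passing to subsequences, it remains to treat fixed $n$ with $h\to\infty$. The two sums in $\Upsilon$ have means $\sum_ta_t^2/p$ and $h/2$, and variances at most $2hp^2$ and $2h$. Hence
\[
\Upsilon=\|M\|_F^2/p+O_p(p\sqrt h)=(\nu p/4)\{1+o_p(1)\}.
\]
Since $\sqrt p\,\omega\overset d\to N(0,1)$, each of the $n$ independent summands, divided by $\sqrt\nu$, is asymptotically standard normal.
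\end{proof}

\end{document}
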